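# SUPPORTING WEIGHTS FOR MAXIMAL FLOWS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gotoh, Thoai and Yamamoto showed that a feasible flow in a network with $n$ arcs is maximal exactly when it maximizes a linear function with coefficients in $\{1,\dots,n\}$. We prove this theorem by writing the coefficients down. After the source and the sink are merged, each node is given a level by a longest path of unsaturated arcs, and the weight of an arc is the larger of $1$ and its rise in level. The proof uses no cuts, no duality theorem and no total unimodularity. We also show that, over all networks with $m+2\ge3$ nodes and $n\ge3$ arcs, the best possible bound on the coefficients is $\min\{m,n-2\}$.

*Key words and phrases.* minimum maximal flow, efficient set, node potential, longest path.

## 1. Introduction

Let $N$ be a directed network with $n\ge 1$ arcs and $m+2$ nodes, two of which are the source $s$ and the sink $t$. Parallel arcs and isolated nodes are permitted. We write $E$ for the arc set, $c\ge0$ for the real vector of capacities, and $A$ for the node-arc incidence matrix with the rows of $s$ and $t$ deleted. The *feasible flows* form the polytope

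$$X=\{\,x\mid x\in\mathbb R^n;\ Ax=0;\ 0\le x\le c\,\}. \tag{1.1}$$

A feasible flow $\bar x$ is *maximal* if the only $x\in X$ with $x\ge\bar x$ is $\bar x$ itself. With $X_M$ the set of maximal flows and $dx$ the net flow out of $s$, the minimum maximal flow problem is

$$P\qquad\left|\begin{array}{ll}\min & dx\\ \text{s.t.} & x\in X_M.\end{array}\right.$$

Its optimal value measures how badly a network can be blocked when flow on an arc cannot be withdrawn. Methods for Problem $P$ are given in Shi and Yamamoto [7], Shigeno, Takahashi and Yamamoto [8], Gotoh, Thoai and Yamamoto [3], Yamamoto and Zenke [9], and Lu, Mizuno and Shi [5].

The method of [3] rests on Theorem 2.1 of that paper: the maximal flows are precisely the maximizers over $X$ of linear functions with coefficients in $\{1,\dots,n\}$. The proof given there classifies the nodes by their connections to and from $s$ and $t$. It then constructs a cut for each unsaturated arc, in two cases, derives a vector identity from each cut, and sums the identities while controlling their coefficients. That proof is our point of comparison, and we know of no shorter published proof of the theorem with its bound.

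In this note all those cuts are replaced by one labelling of the nodes, and the theorem follows from an inequality checked arc by arc. The ingredients are familiar, and we claim no novelty for them. The absence of unsaturated cycles and of unsaturated paths between $s$ and $t$ is also the starting point of [3]. Node potentials and orderings of acyclic graphs are standard; see Ahuja, Magnanti and Orlin [1]. The closest argument we know is in Appendix A of Homs-Dones, MacKay, Sansom and Zhou [4]. They split a weighted network into a circulation and an acyclic remainder, and use a topological ordering of the remainder as a potential in the optimality conditions for minimum cost flows. Atkinson, Ganz, Hochbaum and Orlin [2] derive rankings from the acyclic remainder of a maximum circulation. In the assignment problem, Manea [6] constructs utilities supporting an efficient allocation from an acyclicity property. What we add is a direct proof along these lines of the bounded integral theorem of [3], together with the exact bound.

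Section 2 contains the whole proof and relies on no cited result. Section 3, which is not needed for that proof, determines the best bound. Section 4 concludes.

## 2. Weights Supporting a Maximal Flow

Flows are column vectors and weights are row vectors. As in [3], $\mathbb R_n$ and $\mathbb Z_n$ are the sets of real and integral row vectors of length $n$, and $e=(1,\dots,1)$. We say that a set $\Lambda$ of positive weight vectors *suffices* if

$$X_M=\{\,\bar x\mid \bar x\in X;\ \text{there is }\lambda\in\Lambda\text{ with }\lambda\bar x\ge\lambda x\text{ for all }x\in X\,\}. \tag{2.1}$$

Put $K=\max\{1,\min\{m,n\}\}$, so that $K\le n$.

**Theorem 2.1.** *For every integer $U\ge K$, the set $\{\,\lambda\mid\lambda\in\mathbb Z_n;\ e\le\lambda\le Ue\,\}$ suffices.*

The case $U=n$ is Theorem 2.1 of [3]. The proof takes one identity and one lemma.

Merge $s$ and $t$ into a single node and keep every arc, so that arcs between $s$ and $t$ become loops. The resulting network $N'$ has $m+1$ nodes, and from now on $h=(i,j)$ means that arc $h$ runs from $i$ to $j$ in $N'$. Since the net inflows at all nodes always sum to zero, $Ax=0$ holds if and only if $x$ is conserved at every node of $N'$, including the merged one. Hence, for any numbers $p_v$ attached to the nodes of $N'$,

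$$\sum_{h=(i,j)\in E}(p_j-p_i)\,x_h=0\qquad\text{whenever }Ax=0, \tag{2.2}$$

because the coefficient of $p_v$ on the left is the net inflow at $v$.

Given a flow $\bar x$, call an arc $h$ *unsaturated* if $\bar x_h<c_h$.

**Lemma 2.2.** *If $\bar x$ is maximal, the nodes of $N'$ have integral levels $p_v$, with $0\le p_v\le\min\{m,n\}$, such that $p_j-p_i\ge1$ for every unsaturated arc $(i,j)$.*

*Proof.* No directed cycle of $N'$, loops included, consists of unsaturated arcs, since a small amount of flow could be added around it. So a directed walk of unsaturated arcs repeats no node and no arc, and its length is at most $\min\{m,n\}$. Let $p_v$ be the greatest length of such a walk ending at $v$, with length $0$ allowed. Appending an unsaturated arc $(i,j)$ to a longest walk ending at $i$ gives $p_j\ge p_i+1$. □

*Proof of Theorem 2.1.* If $\bar x$ maximizes $\lambda x$ over $X$ and $\lambda\ge e$, then $\bar x$ is maximal, since $x\ge\bar x$ and $x\ne\bar x$ imply $\lambda x>\lambda\bar x$.

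Conversely, let $\bar x$ be maximal. Take the levels of Lemma 2.2 and set

$$\lambda_h=\max\{\,1,\ p_j-p_i\,\}\qquad\text{for }h=(i,j)\in E. \tag{2.3}$$

These are integers between $1$ and $K$. Let $x\in X$. On an unsaturated arc we have $\lambda_h=p_j-p_i$. On any other arc we have $\lambda_h\ge p_j-p_i$ and $\bar x_h-x_h=c_h-x_h\ge0$. Therefore, by (2.2),

$$\lambda(\bar x-x)\ \ge\sum_{h=(i,j)\in E}(p_j-p_i)(\bar x_h-x_h)=0. \tag{2.4}$$

Thus $\bar x$ maximizes $\lambda x$ over $X$. □

The simplex of weights used in [3, Corollary 2.4] is obtained by the same rescaling as there.

**Corollary 2.3.** *The simplex $\{\,\lambda\mid\lambda\in\mathbb R_n;\ \lambda\ge e;\ \sum_h\lambda_h=M\,\}$ suffices for every $M\ge nK$, and in particular for $M=n^2$.*

*Proof.* The entries of the vector (2.3) sum to at most $nK$. Multiplying it by $M/\sum_h\lambda_h\ge1$ moves it into the simplex without changing its maximizers. Conversely, every vector of the simplex is positive, so its maximizers are maximal flows. □

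*Remark 2.4.* The levels are longest path lengths in an acyclic graph. Given a maximal flow, the weights (2.3) can therefore be computed in $O(m+n)$ operations.

## 3. The Best Bound on the Weights

We now determine how far $U$ can be lowered when only the numbers of nodes and arcs are known.

**Theorem 3.1.** *Let $m\ge1$ and $n\ge3$. The least integer $U$ for which $\{\,\lambda\mid\lambda\in\mathbb Z_n;\ e\le\lambda\le Ue\,\}$ suffices in every network with $m+2$ nodes and $n$ arcs is $k=\min\{m,n-2\}$.*

*Proof.* We first show that $U=k$ suffices. Maximizers of positive weights are maximal, so we need only find weights for a given maximal flow $\bar x$. Let $p$ be the levels constructed in the proof of Lemma 2.2. If no level exceeds $n-2$, the weights (2.3) are at most $k$.

Otherwise $N'$ contains a directed path with distinct nodes that uses all the arcs but at most one. A solution of $Ax=0$ that vanishes off this path is zero, as one sees by applying conservation along the path from its first node. Hence the null space of $A$ has dimension at most one. The feasible flows are then nonnegative vectors on one line through the origin, so any two of them are comparable. By maximality, $\bar x\ge x$ for all $x\in X$, and $\lambda=e$ serves.

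For the lower bound, take a path $Q:s\to v_1\to\dots\to v_k$ and two further arcs $a=(s,v_k)$ and $b=(v_k,t)$, all of capacity $1$. Add $m-k$ isolated nodes, and $n-k-2$ arcs of capacity $0$ from $s$ to $t$. Let $\bar x$ send one unit along $a$ and $b$.

Any feasible flow above $\bar x$ equals $1$ on $a$ and $b$, and conservation at $v_k,\dots,v_1$ then forces it to vanish on $Q$. So $\bar x$ is maximal. Sending one unit along $Q$ and $b$ is also feasible. Consequently, if $\lambda\ge e$ and $\bar x$ maximizes $\lambda x$ over $X$, then

$$\lambda_a\ \ge\ \sum_{h\in Q}\lambda_h\ \ge\ k. \tag{3.1}$$

Hence $U\ge k$. □

## 4. Conclusions

The weight theorem of Gotoh, Thoai and Yamamoto follows from the formula (2.3) and the inequality (2.4). The same weights show that, for $m\ge1$, the bound $n$ can be replaced by $\min\{m,n\}$. For $m\ge1$ and $n\ge3$ the exact worst-case bound is $\min\{m,n-2\}$. Problem $P$ can thus be formulated as in [3] over a smaller box of weights. We have not studied the effect of this on computation.
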